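\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cfb}{\mathcal{C}^{\textnormal{fb}}}
\newcommand{\Cone}{\mathcal{C}^{\textnormal{One}}}
\newcommand{\Cpr}{\mathcal{C}^{\textnormal{fb}}_{\textnormal{priv}}}
\newcommand{\Clin}{\mathcal{C}^{\textnormal{linfb}}}

\title{The Capacity Region of the Two-User Scalar Gaussian Broadcast Channel with Perfect Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the capacity region of the two-user scalar Gaussian broadcast channel (BC) with perfect feedback from both receivers. The result covers one common and two private messages, every input power, and every nonsingular noise covariance matrix. For private messages, the region equals the outer bound that Ozarow and Leung gave in 1984. For example, with independent noises and the same signal-to-noise ratio SNR at both receivers, the sum-capacity is $\log\big((\sqrt{9+8\,\textnormal{SNR}}-1)/2\big)$.

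For independent noises, Belhadj Amor, Steinberg, and Wigger proved that linear-feedback schemes achieve exactly the feedback capacity region of the dual multi-access channel (MAC). We find how far their result can be improved in the two-user scalar case. The sum-capacity of the BC is strictly larger than that of its dual MAC for every positive power and all nonzero gains. Giving up linearity saves at most a factor $4/3$ in power and gains at most a factor $4/3$ in rate, and this constant is best possible. We also give the best constant for each pair of gains, and we identify the boundary points that linear feedback attains.

In our scheme, a Schalkwijk--Kailath recursion gives the two receivers additive shares of the modulo-sum of their messages. One common message then lets each receiver turn its share into its own message.
\end{abstract}

\section{Introduction}

Without feedback, the capacity region of the scalar Gaussian broadcast channel (BC) has been known since the work of Cover~\cite{Cover} and Bergmans~\cite{Bergmans}. El Gamal~\cite{ElGamal} showed that feedback leaves it unchanged if the channel is physically degraded. Ozarow and Leung~\cite{OL} showed that feedback does enlarge it when, for instance, the two noises are independent. They also obtained an outer bound by revealing the outputs of either receiver to the other. Their inner and outer bounds do not meet. To our knowledge, neither the capacity region nor the sum-capacity has since been found at any positive power for a channel with nonsingular noise covariance that is not physically degraded.

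Most of the progress has come from \emph{linear-feedback} schemes, which descend from the Schalkwijk--Kailath scheme~\cite{SK}. Kramer~\cite{Kramer} treated more than two receivers. Elia~\cite{Elia}, Wu {\it et al.}~\cite{WVA}, and Ardestanizadeh {\it et al.}~\cite{AMF} improved the rates of~\cite{OL} with tools from control theory. Gastpar {\it et al.}~\cite{GLSW} gave a scheme whose gap to the sum-capacity vanishes as the power tends to infinity.

Belhadj Amor, Steinberg, and Wigger~\cite{BSW} then found the limit of this approach for independent noises. They proved that the BC and its dual multi-access channel (MAC) have the same linear-feedback capacity region. In the two-user scalar case, this is Ozarow's MAC feedback capacity region~\cite{Ozarow} under a sum-power constraint.

Nonlinear schemes for general BCs appear in~\cite{SW,VP,WW}. According to~\cite{BSW}, they fall short of the linear ones on the scalar Gaussian BC. Other work has studied one-sided feedback~\cite{Bhaskaran}, noisy feedback~\cite{Ravi}, and learned nonlinear codes of short blocklength~\cite{Deep}.

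Without feedback, MAC-BC duality describes the whole capacity region. It is therefore natural to ask whether the duality in~\cite{BSW} survives when the restriction to linear feedback is dropped, and if not, by how much it fails. We answer both questions for the two-user scalar BC by finding its capacity region. Our results are as follows.
\begin{itemize}
\item With perfect feedback from both receivers and a nonsingular noise covariance matrix, the whole Ozarow--Leung outer bound is achievable. So is its extension to an additional common message (Theorem~\ref{thm:cap}). This gives the sum-capacity in closed form (Corollary~\ref{cor:sum}).
\item For independent unit-variance noises and nonzero gains $h_1,h_2$, the supremum of the factor by which arbitrary schemes improve on linear-feedback schemes, in power or in rate, is
\[
\frac{(h_1^2+h_2^2)^2}{h_1^4+h_1^2h_2^2+h_2^4}\leq\frac43 .
\]
An explicit inequality tells which boundary points linear feedback attains (Theorem~\ref{thm:lin}). The sum-capacity point is never one of them (Corollary~\ref{cor:dual}).
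\end{itemize}

The main idea is easiest to see for equal noise variances and equal rates. The transmitter sends the modulo-sum $M_1+M_2$ with a Schalkwijk--Kailath scheme designed for a fictitious receiver that sees the average of the two outputs. That receiver's decoder is linear. Its estimate therefore splits as $J_1+J_2$, where Receiver~$i$ can compute the \emph{share} $J_i$ by itself. Up to rounding,
\begin{equation}\label{eq:idea}
M_1-J_1=J_2-M_2 .
\end{equation}
Both receivers now lack the same number. The transmitter knows this number through the feedback and sends it in the next block as a common message, superposed on the next Schalkwijk--Kailath signal. For unequal noise variances we need a second construction, in which the common message selects a rotation of another feedback signal.

Several ingredients come from earlier work. Block-Markov transmission of information that helps both receivers goes back to Dueck~\cite{Dueck} and underlies~\cite{SW,VP}. Serving two receivers with one modulo-sum is the basis of the feedback scheme for the erasure BC in~\cite{GT}. Ozarow~\cite{Ozarow} superposed an ordinary code on a feedback code, and our state-space form of the Schalkwijk--Kailath scheme follows~\cite{Elia,AMF}. Fixed sign or phase patterns are applied to feedback signals in~\cite{Ozarow,Kramer}, and rotations carry data in differential modulation~\cite{HS}. The step that closes the gap to the outer bound is the use of the shares in~\eqref{eq:idea}.

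Section~\ref{sec:not} fixes notation. Section~\ref{sec:BC} describes the channel and states the results that we use from~\cite{BSW}. Section~\ref{sec:main} contains the main results and the coding schemes, Section~\ref{sec:ext} an extension to multi-antenna receivers, and Section~\ref{sec:proofs} the longer proofs.

\section{Notation and Preliminaries}\label{sec:not}

Vectors are boldface, $\vect 1$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. We write $X^n$ for $(X_1,\dots,X_n)$ and $\mathbb Z_q$ for the integers modulo $q$. Logarithms are binary. When $i\in\{1,2\}$ denotes one receiver, $j$ denotes the other.

We use a standard estimate for spherical caps.

\begin{note}\label{note:cap}
Let $m\geq2$, let $\mat O$ be a uniformly (Haar) distributed orthogonal $m$-by-$m$ matrix, and let $\vect y,\vect v\in\mathbb R^m$. If $0<\delta<\|\vect y\|$, then
\begin{equation}
\Pr\big[\|\vect y-\mat O\vect v\|\leq\delta\big]\leq\big(\delta/\|\vect y\|\big)^{m-1}.
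\end{equation}
\end{note}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

\section{The Scalar Gaussian BC with Feedback}\label{sec:BC}

\subsection{Setup}

At time $t$ the transmitter sends $X_t\in\mathbb R$, and Receiver~$i\in\{1,2\}$ observes
\begin{equation}
Y_{i,t}=X_t+Z_{i,t}.
\end{equation}
The pairs $(Z_{1,t},Z_{2,t})$ are independent and identically distributed (i.i.d.) centered Gaussian vectors with variances $N_1,N_2$ and covariance $c$. Throughout, the covariance matrix is nonsingular: $c^2<N_1N_2$.

We split the noise into a common part and a difference part. Let $G_t$ be $Z_{1,t}-Z_{2,t}$ normalized to unit variance, and let $d_i\triangleq\E[Z_{i,t}G_t]$. Then $d_1\neq d_2$, and $Z_{i,t}-d_iG_t$ does not depend on $i$. Hence
\begin{equation}\label{eq:split}
Z_{i,t}=\bar Z_t+d_iG_t,\qquad N_i=N+d_i^2,
\end{equation}
where $\bar Z_t$ is Gaussian, is independent of $G_t$, and has variance
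\begin{equation}
N=\frac{N_1N_2-c^2}{N_1+N_2-2c}>0 .
\end{equation}
With $w_1\triangleq d_2/(d_2-d_1)$ and $w_2\triangleq1-w_1$,
\begin{equation}\label{eq:Ybar}
\bar Y_t\triangleq w_1Y_{1,t}+w_2Y_{2,t}=X_t+\bar Z_t .
\end{equation}
Thus $N$ is the noise variance that two cooperating receivers would face. Any $N>0$ and $d_1\neq d_2$ define a channel through~\eqref{eq:split}. We shall keep $d_1,d_2$ fixed and let $N$ vary.

The messages $M_0,M_1,M_2$ are independent of each other and of the noises, and are uniform over finite sets $\mathcal M_0,\mathcal M_1,\mathcal M_2$. In a code of blocklength $n$, the input $X_t$ is a function of $(M_0,M_1,M_2,Y_1^{t-1},Y_2^{t-1})$, subject to
\begin{equation}\label{eq:power}
\frac1n\sum_{t=1}^n\E[X_t^2]\leq P .
\end{equation}
Receiver~$i$ guesses $(M_0,M_i)$ from $Y_i^n$. A nonnegative triple $(R_0,R_1,R_2)$ is \emph{achievable} if there are codes, one for each $n$, whose average error probability tends to zero and for which $\liminf_n\frac1n\log|\mathcal M_l|\geq R_l$ for $l=0,1,2$.

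The set of achievable triples is the \emph{capacity region} $\Cfb(N;P)$. Its slice $R_0=0$ is the private-message region $\Cpr(P)$, and the largest $R_1+R_2$ in this slice is the \emph{sum-capacity} $C_\Sigma^{\textnormal{fb}}(P)$. We write $\Cone(N;P)$ for the capacity region when only $Y_1$ is fed back.

\begin{note}\label{note:def}
For $P>0$, the regions $\Cfb(N;P)$ and $\Cone(N;P)$ are closed. They do not grow if the transmitter has private randomness and~\eqref{eq:power} is required only of the limit superior as $n\to\infty$. They also agree with the regions defined, as in~\cite{BSW}, by message sets of sizes $\lfloor2^{nR_l}\rfloor$ and a closure.
\end{note}
\begin{proof}
See Appendix~\ref{app:def}.
\end{proof}

\subsection{Linear-Feedback Schemes}

A \emph{linear-feedback scheme} sends at each time an arbitrary function of the messages plus a linear combination, with fixed coefficients, of the past outputs. Its decoders are arbitrary. Let $\Clin(P)$ be the private-message capacity region under this restriction.

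The scalar BC of~\cite{BSW} has gains $h_1,h_2$ and independent unit-variance noises. For nonzero gains, it is our channel with
\begin{equation}\label{eq:indep}
c=0,\qquad N_i=\frac1{h_i^2},\qquad N=\frac{N_1N_2}{N_1+N_2},\qquad d_i^2=\frac{N_i^2}{N_1+N_2}.
\end{equation}
Its \emph{dual MAC} has output $h_1X_1+h_2X_2+Z$, unit noise variance, and total input power $P$.

\subsection{Previous Results}

For a rate pair $(R_1,R_2)$ we write
\begin{equation}\label{eq:x}
x_i\triangleq2^{2R_i}-1,\qquad x\triangleq2^{2(R_1+R_2)}-1=x_1+x_2+x_1x_2 .
\end{equation}
Assume~\eqref{eq:indep}. By~\cite[Corollary~2]{BSW}, $\Clin(P)$ equals the feedback capacity region of the dual MAC. By~\cite{Ozarow}, this is the compact set of nonnegative pairs for which there exist $s_1,s_2\geq0$ and $\rho\in[0,1]$ with
\begin{subequations}\label{eq:Oz}
\begin{align}
x_i&\leq s_i(1-\rho^2),\qquad i\in\{1,2\},\label{eq:Oz1}\\
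x&\leq s_1+s_2+2\rho\sqrt{s_1s_2},\label{eq:Oz2}\\
P&\geq N_1s_1+N_2s_2 .\label{eq:Oz3}
\end{align}
\end{subequations}
Here $s_i$ is the received power of the MAC's Transmitter~$i$. We need~\eqref{eq:Oz} only for the comparison with linear feedback.

\section{Main Results}\label{sec:main}

\subsection{The Capacity Region}

Define
\begin{equation}\label{eq:Pstar}
P_N^\star(R_0,R_1,R_2)\triangleq N\big(2^{2(R_0+R_1+R_2)}-1\big)+\max_{i\in\{1,2\}}d_i^2\big(2^{2(R_0+R_i)}-1\big).
\end{equation}

\begin{theorem}\label{thm:cap}
For every nonsingular noise covariance matrix and every $P>0$,
\begin{equation}\label{eq:main}
\Cfb(N;P)=\big\{(R_0,R_1,R_2)\in[0,\infty)^3\colon\ P_N^\star(R_0,R_1,R_2)\leq P\big\}.
\end{equation}
\end{theorem}
\begin{proof}
Achievability follows from Propositions~\ref{prop:share} and~\ref{prop:rot} below; see Section~\ref{sec:ach}. The converse is in Section~\ref{sec:conv}.
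\end{proof}

The first term in~\eqref{eq:Pstar} is the power that cooperating receivers would need, and the second is the price of decoding separately. The condition in~\eqref{eq:main} can be rewritten as
\begin{equation}\label{eq:OL}
R_0+R_i\leq\frac12\log\frac{P+N_i}{N2^{2R_j}+d_i^2},\qquad i\in\{1,2\}.
\end{equation}
For $R_0=0$, this is the Ozarow--Leung outer bound.

If $d_1d_2=0$, the channel is physically degraded and Theorem~\ref{thm:cap} reduces to the result of~\cite{ElGamal}. In all other cases the sum-capacity is as follows.

\begin{corollary}\label{cor:sum}
Let $d_1d_2\neq0$, and let $\tau$ be the positive root of the quadratic equation
\begin{equation}\label{eq:tau}
\Big(1+\frac{\tau}{d_1^2}\Big)\Big(1+\frac{\tau}{d_2^2}\Big)=1+\frac{P-\tau}{N}.
\end{equation}
Then $C_\Sigma^{\textnormal{fb}}(P)=\frac12\log\big(1+\frac{P-\tau}{N}\big)$. It is attained only by the pair with $d_1^2x_1=d_2^2x_2=\tau$. In particular, under~\eqref{eq:indep} with $h_1=h_2=h$,
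\begin{equation}\label{eq:sym}
C_\Sigma^{\textnormal{fb}}(P)=\log\frac{\sqrt{9+8h^2P}-1}{2}.
\end{equation}
\end{corollary}
\begin{proof}
Take a pair in $\Cpr(P)$ and let $\tau'=\max_id_i^2x_i$. By the definition of $\tau'$, the number $1+x$ is at most the left-hand side of~\eqref{eq:tau} evaluated at $\tau'$. By Theorem~\ref{thm:cap}, it is also at most the right-hand side evaluated at $\tau'$. The first bound strictly increases with $\tau'$ and the second strictly decreases. So $1+x$ is at most their common value at $\tau$, with equality exactly when $d_1^2x_1=d_2^2x_2=\tau$. This pair satisfies $P_N^\star=P$. For $h_1=h_2=h$ we have $d_i^2=N=1/(2h^2)$, and~\eqref{eq:tau} becomes $x_1^2+3x_1=2h^2P$.
\end{proof}

For example, let $h_1=h_2=1$ and $P=10$. The largest sum-rate is $1.730$ bits without feedback, $2.048$ bits with linear feedback, and $2.076$ bits with unrestricted feedback.

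\subsection{The Gap to Linear Feedback and to the Dual MAC}

For the channel~\eqref{eq:indep}, define
\begin{equation}
\mu\triangleq\frac{N_1}{N_2}+\frac{N_2}{N_1},\qquad
\Gamma\triangleq\frac{\mu+2}{\mu+1}=\frac{(h_1^2+h_2^2)^2}{h_1^4+h_1^2h_2^2+h_2^4}.
\end{equation}
Since $\mu\geq2$, we have $1<\Gamma\leq4/3$, with $\Gamma=4/3$ exactly when $|h_1|=|h_2|$.

\begin{theorem}\label{thm:lin}
Let the noises be independent and the gains nonzero, as in~\eqref{eq:indep}.
\begin{enumerate}
\item For every $P>0$,
\begin{equation}
\Cpr(P)\subseteq\Clin(\Gamma P)\subseteq\Gamma\cdot\Clin(P).
\end{equation}
\item If $0<\gamma<\Gamma$ and $P$ is sufficiently small, then $\Cpr(P)$ is contained neither in $\Clin(\gamma P)$ nor in $\gamma\cdot\Clin(P)$.
\item Let $R_1,R_2>0$ and $P=P_N^\star(0,R_1,R_2)$. Then $(R_1,R_2)\in\Clin(P)$ if, and only if,
\begin{equation}\label{eq:touch}
N_i^2x_i-N_j^2x_j\geq(N_1+N_2)^2\frac{x_i}{1+x_i}
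\end{equation}
holds for $i=1$ or for $i=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pflin}.
\end{proof}

Condition~\eqref{eq:touch} can hold: take $N_1=N_2=1$, $x_1=7$, $x_2=7/2$, and $P=21$. So the schemes of~\cite{BSW} are optimal among all schemes at some sufficiently unequal rates. They are never optimal for the sum-rate.

\begin{corollary}\label{cor:dual}
For independent noises, all nonzero gains, and every $P>0$, the feedback sum-capacity of the BC is strictly larger than its linear-feedback sum-capacity. It is therefore strictly larger than the feedback sum-capacity of the dual MAC.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:sum} and~\eqref{eq:indep}, the only pair that attains $C_\Sigma^{\textnormal{fb}}(P)$ has $N_1^2x_1=N_2^2x_2>0$. It violates~\eqref{eq:touch} for both $i$, so it lies outside the compact subset $\Clin(P)$ of $\Cpr(P)$.
\end{proof}

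\subsection{Capacity-Achieving Schemes}

Our scheme has two layers. The \emph{share layer} converts common rate into an equal amount of private rate for each receiver. What remains is a problem with only one private message, and the \emph{rotation code} solves that problem. We describe the two layers here and analyze them in Section~\ref{sec:proofs}.

\subsubsection{The share layer}\label{sec:share}

Fix a rate $R>0$ and let
\begin{equation}
\alpha\triangleq2^R,\qquad Q\triangleq(\alpha^2-1)N,\qquad g\triangleq\alpha-\alpha^{-1}.
\end{equation}
In a block of $n$ channel uses, the transmitter sends
\begin{equation}
X_t=A_t+T_t .
\end{equation}
The symbols $A_t$ are produced by another feedback code, which we call the \emph{base code}. The variable $T_1$ has law $\mathcal N(0,Q)$ and is independent of the noises of the block and of the base code's messages. The later $T_t$ follow the Schalkwijk--Kailath recursion
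\begin{equation}\label{eq:T}
T_{t+1}=\alpha T_t-g\bar Z_t^+,\qquad \bar Z_t^+\triangleq T_t+\bar Z_t=\bar Y_t-A_t .
\end{equation}
The transmitter obtains $\bar Y_t$ from the two feedback links.

\begin{lemma}\label{lem:white}
For each $t\geq0$, the variables $\bar Z_1^+,\dots,\bar Z_t^+,T_{t+1}$ are independent and centered Gaussian. The first $t$ have variance $\alpha^2N$, and $T_{t+1}$ has variance $Q$.
\end{lemma}
\begin{proof}
The case $t=0$ holds by assumption. Suppose the claim holds for $t-1$. Then $T_t$, $\bar Z_t$, and $(\bar Z_1^+,\dots,\bar Z_{t-1}^+)$ are independent. The variables $\bar Z_t^+=T_t+\bar Z_t$ and $T_{t+1}=\alpha^{-1}T_t-g\bar Z_t$ have variances $Q+N=\alpha^2N$ and $\alpha^{-2}Q+g^2N=Q$. Their covariance is $\alpha^{-1}Q-gN=0$.
\end{proof}

Since $Y_{i,t}=A_t+\bar Z_t^++d_iG_t$, the base code sees a \emph{memoryless} BC of the form~\eqref{eq:split}, with $N$ replaced by $\alpha^2N$.

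Unrolling~\eqref{eq:T} and using~\eqref{eq:Ybar} gives
\begin{equation}\label{eq:shares}
T_1=\Theta_1+\Theta_2+\alpha^{-n}T_{n+1},
\end{equation}
where
\begin{equation}
\Theta_1\triangleq g\sum_{t=1}^n\alpha^{-t}(w_1Y_{1,t}-A_t),\qquad
\Theta_2\triangleq g\sum_{t=1}^n\alpha^{-t}w_2Y_{2,t}.
\end{equation}
Receiver~2 can compute $\Theta_2$ without decoding anything. Receiver~1 can compute $\Theta_1$ once it knows $A^n$. It does learn $A^n$ if the base code uses feedback only from Receiver~1 and carries no private message for Receiver~2.

The transmitter embeds the modulo-sum of two private messages in $T_1$. Quantized versions of $\Theta_1$ and $\Theta_2$ then serve as the shares in~\eqref{eq:idea}. This leads to the following result, in which no ordering of $N_1$ and $N_2$ is assumed.

\begin{proposition}\label{prop:share}
Let $R_0,R,R',P'>0$. If $(R_0+R,R',0)\in\Cone(2^{2R}N;P')$, then
\begin{equation}
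(R_0,\,R'+R,\,R)\in\Cfb\big(N;\,P'+(2^{2R}-1)N\big).
\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{sec:pfshare}.
\end{proof}

\subsubsection{The rotation code}\label{sec:rot}

We now construct the base code. It carries a common message and a private message for Receiver~1. If $N_1\geq N_2$, an ordinary code will do. So assume $N_1<N_2$, that is, $|d_1|<|d_2|$. Let $r\triangleq-d_1/d_2\in(-1,1)$. By~\eqref{eq:split},
\begin{equation}\label{eq:r}
Z_{1,t}+rZ_{2,t}=(1+r)\bar Z_t .
\end{equation}
The code has a parameter $a$, which together with the power $P$ must satisfy
\begin{equation}\label{eq:param}
a>1,\qquad r^2a^2<1,\qquad P\geq P_S\triangleq N_1\frac{a^2-1}{1-r^2a^2}.
\end{equation}
Set
\begin{equation}\label{eq:k}
k\triangleq\frac{a-a^{-1}}{1+r},\qquad u\triangleq\sqrt{P-P_S}.
\end{equation}

We use $\eta\triangleq\lfloor n^{1/3}\rfloor$ subblocks of length $m\triangleq\eta^2$ and leave the remaining $o(n)$ channel uses idle. Let $\vect X_\ell,\vect Y_{i,\ell},\vect Z_{i,\ell}\in\mathbb R^m$ be the inputs, outputs, and noises of subblock $\ell$. The private message is a point $\vect S_1$, uniform over the grid $\{0,\frac1p,\dots,\frac{p-1}p\}^m$, where $p\triangleq\lceil a^\eta/\eta^2\rceil$. The common message selects orthogonal $m$-by-$m$ matrices $\mat O_1,\dots,\mat O_\eta$. The transmitter sends
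\begin{equation}
\vect X_\ell=\mat O_\ell(u\vect1+\vect S_\ell).
\end{equation}
A terminal that knows $\mat O_\ell$ and $\vect Y_{i,\ell}$ can form
\begin{equation}
\vect Y'_{i,\ell}\triangleq\mat O_\ell^{\mathsf T}\vect Y_{i,\ell}-u\vect1=\vect S_\ell+\vect Z'_{i,\ell},\qquad
\vect Z'_{i,\ell}\triangleq\mat O_\ell^{\mathsf T}\vect Z_{i,\ell}.
\end{equation}
The transmitter updates its state, and Receiver~$i$ predicts this state, by
\begin{align}
\vect S_{\ell+1}&=a\vect S_\ell-k\vect Y'_{1,\ell},\label{eq:S}\\
\hat{\vect S}_{i,\ell+1}&=a^{-1}\hat{\vect S}_{i,\ell}+rk\vect Y'_{i,\ell},\qquad\hat{\vect S}_{i,1}=\vect0.\label{eq:Shat}
\end{align}
Receiver~$i$ will find $\mat O_\ell$ as the candidate rotation that brings $u\vect1+\hat{\vect S}_{i,\ell}$ close to $\vect Y_{i,\ell}$.

The usual Schalkwijk--Kailath gain in~\eqref{eq:S} would be $a-a^{-1}$. With the gain in~\eqref{eq:k}, the prediction error of the weaker receiver is driven by the common noise alone; see~\eqref{eq:err}. Define
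\begin{equation}\label{eq:sigma}
\sigma_1^2\triangleq a^2N_1,\qquad\sigma_2^2\triangleq a^2N+d_2^2 .
\end{equation}

\begin{lemma}\label{lem:mom}
There are constants $c_0$ and $\lambda\in(0,1)$, not depending on $n$, $\ell$, or the rotations, with the following property. For any fixed $\mat O_1,\dots,\mat O_\eta$, the random variables
\begin{equation}
\tfrac1m\|\vect S_\ell\|^2,\qquad\tfrac1m\|\vect X_\ell\|^2,\qquad\tfrac1m\|\vect Y_{i,\ell}\|^2,\qquad\tfrac1m\|\vect Y'_{i,\ell}-\hat{\vect S}_{i,\ell}\|^2
\end{equation}
have variances at most $c_0/m$, and their means are within $c_0\lambda^\ell$ of $P_S$, $P$, $P+N_i$, and $\sigma_i^2$, respectively.
\end{lemma}
\begin{proof}
See Section~\ref{sec:pfmom}.
\end{proof}

\begin{proposition}\label{prop:rot}
For all $N>0$, $d_1\neq d_2$, and $R_0,R_1>0$,
\begin{equation}
(R_0,R_1,0)\in\Cone\big(N;\,P_N^\star(R_0,R_1,0)\big).
\end{equation}
\end{proposition}
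\begin{proof}
See Section~\ref{sec:pfrot}.
\end{proof}

\section{Extension: Multi-Antenna Receivers}\label{sec:ext}

Keep a single transmit antenna, and let Receiver~$i$ observe $\vect h_iX_t+\vect Z_{i,t}$. Here $\vect h_i$ is a nonzero vector, and all noise components are i.i.d.\ standard Gaussian.

\begin{corollary}
Theorems~\ref{thm:cap} and~\ref{thm:lin} hold for this channel, with $h_i=\|\vect h_i\|$ in~\eqref{eq:indep}.
\end{corollary}
\begin{proof}
Projecting the output of Receiver~$i$ onto $\vect h_i$ yields the scalar channel, which gives achievability. The output components orthogonal to $\vect h_i$ are pure noise, independent of the messages and of the projected noises. The converse in Section~\ref{sec:conv} remains valid when every entropy and mutual information is also conditioned on all these components. Finally, by~\cite[Corollary~4]{BSW}, the linear-feedback capacity region is that of the scalar channel too.
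\end{proof}

We make no claim about several transmit antennas or more than two receivers.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:share}}\label{sec:pfshare}

We use the notation of Section~\ref{sec:share}. Let
\begin{equation}
q\triangleq\lceil\alpha^n/n^2\rceil,\qquad\Delta\triangleq n\alpha^{-n}.
\end{equation}
Then $\frac1n\log q\to R$ and $q\Delta\to0$.

\emph{The base code.} Take a sequence of codes that achieves $(R_0+R,R',0)$ with power $P'$ and feedback from Receiver~1 only, on the channel with common-noise variance $\alpha^2N$. We may assume that the encoder is deterministic and that $|\mathcal M_2|=1$: treat $M_2$ as private randomness and fix it as in Appendix~\ref{app:def}.

After discarding fewer than $q$ common messages, we can write the common-message set as $\mathbb Z_q\times\mathcal M_0'$, where $\liminf_n\frac1n\log|\mathcal M_0'|\geq R_0$. Because $R_0>0$, the discarded fraction tends to zero. The error probability therefore still tends to zero, and the power is at most $P'+o(1)$.

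\emph{Embedding a residue in a Gaussian variable.} For $T_1\sim\mathcal N(0,Q)$, let $J\triangleq\lfloor T_1/\Delta\rfloor$. Let $K$ be uniform on $\{0,\dots,q-1\}$ and independent of $T_1$. Then $\lfloor(T_1+K\Delta)/\Delta\rfloor=J+K$ is uniform modulo $q$. The total variation distance between $\mathcal N(0,Q)$ and $\mathcal N(\delta,Q)$ is at most $|\delta|/\sqrt{2\pi Q}$. So the law of $J\bmod q$ is within $q\Delta/\sqrt{2\pi Q}$ of the uniform law. By maximal coupling, there is a joint law of $(T_1,L)$ under which $T_1$ is exactly $\mathcal N(0,Q)$, $L$ is exactly uniform on $\mathbb Z_q$, and
\begin{equation}\label{eq:couple}
\Pr\big[J\not\equiv L\ (\mathrm{mod}\ q)\big]\leq q\Delta/\sqrt{2\pi Q}\to0 .
\end{equation}

\emph{Encoding.} Fix a positive integer $B$. We use $B+1$ blocks of length $n$ and one final channel use. Each block has four fresh messages: a common message from $\mathcal M_0'$, a private message of the base code for Receiver~1, and messages $L_1,L_2\in\mathbb Z_q$ for Receivers~1 and~2. In block $B+1$, the fresh messages are uniform dummies drawn by the transmitter. In each block the transmitter does the following.
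\begin{enumerate}
\item With fresh private randomness, it draws $T_1$ from the above joint law conditioned on $L=L_1+L_2\bmod q$.
\item It sends $X_t=A_t+T_t$ for $t=1,\dots,n$. The base code is fed back $Y_1$. Its common message consists of the fresh common message and the value $V\in\mathbb Z_q$ from Step~3 of the previous block. In the first block, a uniform dummy replaces $V$.
\item It computes $J_i\triangleq\lfloor\Theta_i/\Delta\rfloor$ for $i=1,2$, and
\begin{equation}\label{eq:V}
V\triangleq L_1-J_1\bmod q,\qquad C\triangleq J-J_1-J_2 .
\end{equation}
\end{enumerate}

By~\eqref{eq:shares}, $T_1/\Delta=\Theta_1/\Delta+\Theta_2/\Delta+T_{n+1}/n$. Hence the \emph{carry} $C$ lies in $\{-1,0,1,2\}$ whenever $|T_{n+1}|<n$. By Lemma~\ref{lem:white}, this condition fails with probability at most $Q/n^2$, and the transmitter then replaces $C$ by $0$.

The final channel use conveys the carries of the first $B$ blocks to both receivers, using $4^B$ signal points spaced $n^{1/4}$ apart. For fixed $B$, its energy is $O(\sqrt n)$ and its error probability tends to zero.

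\emph{Decoding.} Both receivers decode the base code in every block, and they decode the carries. From the base code's messages and its own outputs, Receiver~1 reconstructs $A^n$ in each block and then computes $J_1$. Receiver~2 computes $J_2$. For each of the first $B$ blocks, they declare
\begin{equation}
\hat L_1=V+J_1\bmod q,\qquad\hat L_2=J_2+C-V\bmod q .
\end{equation}
Suppose that the base code is decoded correctly in all blocks, that the receivers obtain the true carries, and that $J\equiv L_1+L_2$ in all blocks. Then~\eqref{eq:V} gives $\hat L_1=L_1$ and $\hat L_2\equiv J-L_1\equiv L_2$.

\emph{Error probability.} We check that the base code operates in every block under the law for which it was designed.

First consider its messages. The share $J_1$ of a block is a function of the base code's messages, of $T_1$, and of the noises of that block. The message $L_1$ of the block enters these only through $L_1+L_2\bmod q$, which is independent of $L_1$. So $J_1$ is independent of $L_1$, and $V$ is uniform on $\mathbb Z_q$. Moreover, $V$ is determined by the current and earlier blocks. It is thus independent of the fresh messages, the private randomness, and the noises of the next block. Consequently, in each block the base code's messages are uniform, mutually independent, and independent of that block's $(T_1,\bar Z^n,G^n)$.

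Next consider its noises. The variables $T_t$ and $\bar Z_t^+$ are functions of $(T_1,\bar Z^n)$ alone. By Lemma~\ref{lem:white}, the pairs $(\bar Z_t^++d_1G_t,\ \bar Z_t^++d_2G_t)$ are therefore i.i.d., have the law~\eqref{eq:split} with $N$ replaced by $\alpha^2N$, and are independent of the base code's messages.

The base code thus has its designed error probability and power in each block. With~\eqref{eq:couple} and a union bound over the $B+1$ blocks, the overall error probability tends to zero.

\emph{Power and rates.} The symbol $A_t$ is a function of the base code's messages and of $(\bar Z_1^+,\dots,\bar Z_{t-1}^+,G^{t-1})$. By Lemma~\ref{lem:white}, it is independent of the centered variable $T_t$. So $\E[X_t^2]=\E[A_t^2]+Q$, and the overall power is at most $P'+Q+o(1)$.

Any total blocklength can be obtained by leaving at most $B$ channel uses idle. By Note~\ref{note:def}, the triple $\frac B{B+1}(R_0,R'+R,R)$ lies in $\Cfb(N;P'+Q)$. Letting $B\to\infty$ completes the proof.

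\subsection{Proof of Lemma~\ref{lem:mom}}\label{sec:pfmom}

The same orthogonal matrix is applied to both noise vectors of a subblock. So the vectors $\vect Z'_{i,\ell}$ have the same joint law as the vectors $\vect Z_{i,\ell}$, and they are independent of $\vect S_1$. The recursions~\eqref{eq:S} and~\eqref{eq:Shat} act on each coordinate separately, so the $m$ coordinate processes are i.i.d.

Let $b\triangleq a-k=\frac{1+ra^2}{a(1+r)}$. Then
\begin{equation}\label{eq:Sb}
\vect S_{\ell+1}=b\vect S_\ell-k\vect Z'_{1,\ell},\qquad
1-b^2=\frac{(a^2-1)(1-r^2a^2)}{a^2(1+r)^2}>0 .
\end{equation}
This recursion is stable, and its stationary variance is $k^2N_1/(1-b^2)=P_S$.

Let $\tilde{\vect S}_{i,\ell}\triangleq\vect S_\ell-\hat{\vect S}_{i,\ell}$. Since $b-rk=a^{-1}$, subtracting~\eqref{eq:Shat} from~\eqref{eq:Sb} gives
\begin{equation}\label{eq:err}
\tilde{\vect S}_{i,\ell+1}=a^{-1}\tilde{\vect S}_{i,\ell}-k\big(\vect Z'_{1,\ell}+r\vect Z'_{i,\ell}\big).
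\end{equation}
By~\eqref{eq:r} and~\eqref{eq:k}, the driving term has variance $(a-a^{-1})^2N_1$ per coordinate for $i=1$, and $(a-a^{-1})^2N$ for $i=2$. The stationary variances of~\eqref{eq:err} are thus $(a^2-1)N_1$ and $(a^2-1)N$.

Each coordinate of $\vect S_\ell$ or $\tilde{\vect S}_{i,\ell}$ is the sum of two independent terms. One is a centered Gaussian variable whose variance converges geometrically to the stationary value. The other is a coordinate of $\vect S_1$, which lies in $[0,1)$, multiplied by $b^{\ell-1}$ or $a^{1-\ell}$. Furthermore,
\begin{equation}
\|\vect X_\ell\|=\|u\vect1+\vect S_\ell\|,\qquad
\|\vect Y_{i,\ell}\|=\|u\vect1+\vect S_\ell+\vect Z'_{i,\ell}\|,\qquad
\vect Y'_{i,\ell}-\hat{\vect S}_{i,\ell}=\tilde{\vect S}_{i,\ell}+\vect Z'_{i,\ell},
\end{equation}
where $\vect Z'_{i,\ell}$ is independent of $(\vect S_\ell,\tilde{\vect S}_{i,\ell})$. The claims about the means now follow from
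\begin{equation}
u^2+P_S=P,\qquad(a^2-1)N_1+N_1=\sigma_1^2,\qquad(a^2-1)N+N_2=\sigma_2^2 .
\end{equation}
The claims about the variances follow because the coordinates are i.i.d.\ and have uniformly bounded fourth moments.

\subsection{Proof of Proposition~\ref{prop:rot}}\label{sec:pfrot}

Write $a_0\triangleq2^{2R_0}$, $a\triangleq2^{R_1}$, and $P\triangleq P_N^\star(R_0,R_1,0)$, so that
\begin{equation}\label{eq:Pdeg}
P=N(a_0a^2-1)+\max\big\{d_1^2(a_0a^2-1),\ d_2^2(a_0-1)\big\}.
\end{equation}
In particular, $R_0+R_1\leq\frac12\log(1+P/N_1)$. If $N_1\geq N_2$, both receivers can therefore decode both messages from one Gaussian codebook, without feedback. From now on let $N_1<N_2$.

\emph{Choice of parameters.} We may assume that the second term attains the maximum in~\eqref{eq:Pdeg}:
\begin{equation}\label{eq:wlog}
a_0-1\geq r^2(a_0a^2-1).
\end{equation}
Otherwise, move part of the private message into the common message until~\eqref{eq:wlog} holds with equality. This leaves $a_0a^2$ and $P$ unchanged. It also leaves $a>1$, because $r^2<1$.

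Inequality~\eqref{eq:wlog} says that $a_0(1-r^2a^2)\geq1-r^2>0$. Hence $r^2a^2<1$, and
\begin{equation}
P\geq N_1(a_0a^2-1)\geq N_1\Big(\frac{a^2(1-r^2)}{1-r^2a^2}-1\Big)=P_S .
\end{equation}
So~\eqref{eq:param} holds and we can use the rotation code. By~\eqref{eq:sigma} and~\eqref{eq:Pdeg}, we have $a_0\sigma_i^2\leq P+N_i$ for both $i$.

Fix $R_0'\in(0,R_0)$, and choose $\epsilon>0$ so small that
\begin{equation}\label{eq:eps}
2^{2R_0'}(\sigma_i^2+\epsilon)<P+N_i-\epsilon,\qquad i\in\{1,2\}.
\end{equation}
Choose $\ell_0$ such that $c_0\lambda^{\ell_0}\leq\epsilon/2$, with $c_0$ and $\lambda$ as in Lemma~\ref{lem:mom}.

\emph{The common message.} For $\ell\leq\ell_0$, let $\mat O_\ell$ be the identity. For each $\ell>\ell_0$, draw $2^{\lfloor mR_0'\rfloor}$ Haar matrices $\mat O_\ell(\nu)$, all independently. The common message consists of one index $M_{0,\ell}$ for each such $\ell$, and $\mat O_\ell=\mat O_\ell(M_{0,\ell})$. Its rate tends to $R_0'$.

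Receiver~$i$ decodes the subblocks in order. From the earlier indices it computes $\hat{\vect S}_{i,\ell}$, and it looks for a unique $\nu$ with
\begin{equation}\label{eq:test}
\big\|\vect Y_{i,\ell}-\mat O_\ell(\nu)(u\vect1+\hat{\vect S}_{i,\ell})\big\|^2\leq m(\sigma_i^2+\epsilon).
\end{equation}
Until its first error, the receiver uses the true rotations. So it suffices to bound the probability that some test fails when $\hat{\vect S}_{i,\ell}$ is computed from the true rotations.

For $\nu=M_{0,\ell}$, the left-hand side of~\eqref{eq:test} equals $\|\vect Y'_{i,\ell}-\hat{\vect S}_{i,\ell}\|^2$. By Lemma~\ref{lem:mom} and Chebyshev's inequality, outside an event of probability $O(\eta/m)=O(1/\eta)$ the following holds for both $i$ and all $\ell>\ell_0$: the true index satisfies~\eqref{eq:test}, and
\begin{equation}\label{eq:norm}
\|\vect Y_{i,\ell}\|^2\geq m(P+N_i-\epsilon).
\end{equation}

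Given the common message, each matrix $\mat O_\ell(\nu)$ with $\nu\neq M_{0,\ell}$ is independent of $(\vect Y_{i,\ell},\hat{\vect S}_{i,\ell})$. By Note~\ref{note:cap}, the probability that some wrong index satisfies~\eqref{eq:test} in a subblock where~\eqref{eq:norm} holds is at most
\begin{equation}
\sum_{i=1}^2\eta\,2^{mR_0'}\Big(\frac{\sigma_i^2+\epsilon}{P+N_i-\epsilon}\Big)^{(m-1)/2}.
\end{equation}
By~\eqref{eq:eps}, this tends to zero.

\emph{The private message.} Unrolling~\eqref{eq:S} gives
\begin{equation}
\vect S_1=k\sum_{\ell=1}^\eta a^{-\ell}\vect Y'_{1,\ell}+a^{-\eta}\vect S_{\eta+1}.
\end{equation}
Knowing the rotations, Receiver~1 computes the first term on the right and rounds it to the grid. This yields $\vect S_1$ unless $\|\vect S_{\eta+1}\|\geq a^\eta/(2p)$. By~\eqref{eq:Sb}, $\E\|\vect S_{\eta+1}\|^2=O(m)$. So by Markov's inequality, this event has probability $O(mp^2a^{-2\eta})=O(\eta^{-2})$. The private rate $\frac mn\log p$ tends to $\log a=R_1$.

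\emph{Conclusion.} The error probability averaged over the matrices tends to zero, so it does so for some fixed choice of the matrices. By Lemma~\ref{lem:mom}, the power tends to $P$ for every such choice. The encoder uses feedback only from Receiver~1. By Note~\ref{note:def}, $(R_0',R_1,0)\in\Cone(N;P)$, and we let $R_0'\uparrow R_0$.

\subsection{Achievability Proof of Theorem~\ref{thm:cap}}\label{sec:ach}

The function $P_N^\star$ is continuous and strictly increasing in each rate, and $\Cfb(N;P)$ is closed. It therefore suffices to consider triples with $P_N^\star(R_0,R_1,R_2)\leq P$ in which all rates are positive and $R_1\neq R_2$. Label the receivers so that $R_1>R_2$.

Let $N^+\triangleq2^{2R_2}N$. By Proposition~\ref{prop:rot}, the triple $(R_0+R_2,\,R_1-R_2,\,0)$ lies in $\Cone(N^+;P')$, where
\begin{equation}
P'\triangleq P^\star_{N^+}(R_0+R_2,R_1-R_2,0)=N^+\big(2^{2(R_0+R_1)}-1\big)+\max_id_i^2\big(2^{2(R_0+R_i)}-1\big).
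\end{equation}
Apply Proposition~\ref{prop:share} with $R=R_2$ and $R'=R_1-R_2$. It shows that $(R_0,R_1,R_2)$ is achievable on the original channel with power
\begin{equation}
P'+N^+-N=P_N^\star(R_0,R_1,R_2)\leq P .
\end{equation}

\subsection{Converse to Theorem~\ref{thm:cap}}\label{sec:conv}

The argument is that of~\cite{ElGamal,OL}. We include it to cover the common message and all noise correlations.

Fix $i$ and a sequence of codes that achieves $(R_0,R_1,R_2)$. The pair $(Y_{1,t},Y_{2,t})$ determines $(\bar Y_t,G_t)$, and conversely. Let $U_t\triangleq(M_0,M_i,\bar Y^{t-1},G^{t-1})$, and note that $G_t$ is independent of $(U_t,\bar Y_t)$. In this subsection, $h(\cdot)$ denotes differential entropy. By Fano's inequality, for some $\epsilon_n\to0$,
\begin{align}
n(R_j-\epsilon_n)&\leq I(M_j;\bar Y^n,G^n\mid M_0,M_i)
=\sum_{t=1}^nh(\bar Y_t\mid U_t)-\frac n2\log(2\pi eN),\label{eq:f1}\\
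n(R_0+R_i-\epsilon_n)&\leq I(M_0,M_i;Y_i^n)
\leq\frac n2\log\big(2\pi e(P+N_i)\big)-\sum_{t=1}^nh(Y_{i,t}\mid U_t).\label{eq:f2}
\end{align}
The last step uses the power constraint and the fact that $U_t$ determines $(M_0,M_i,Y_i^{t-1})$.

Since $Y_{i,t}=\bar Y_t+d_iG_t$, the conditional entropy-power inequality~\cite[Chapter~2]{EK} gives
\begin{equation}
h(Y_{i,t}\mid U_t)\geq\psi\big(h(\bar Y_t\mid U_t)\big),\qquad\psi(z)\triangleq\tfrac12\log\big(2^{2z}+2\pi ed_i^2\big).
\end{equation}
The function $\psi$ is increasing and convex. By Jensen's inequality and~\eqref{eq:f1},
\begin{equation}
\frac1n\sum_{t=1}^nh(Y_{i,t}\mid U_t)\geq\frac12\log\Big(2\pi e\big(N2^{2(R_j-\epsilon_n)}+d_i^2\big)\Big).
\end{equation}
Substituting this into~\eqref{eq:f2} and letting $n\to\infty$ yields~\eqref{eq:OL}.

\subsection{Proof of Theorem~\ref{thm:lin}}\label{sec:pflin}

In the notation~\eqref{eq:x}, write $P^\star\triangleq P_N^\star(0,R_1,R_2)=Nx+\max_id_i^2x_i$. Call a pair \emph{balanced} if $d_1^2x_1=d_2^2x_2=\tau$ for some $\tau>0$. By~\eqref{eq:indep}, a balanced pair satisfies
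\begin{equation}\label{eq:bal}
N(x_1+x_2)=\mu\tau,\qquad N\sqrt{x_1x_2}=\tau,\qquad N_1x_1+N_2x_2=(\mu+2)\tau .
\end{equation}

\emph{Part 1.} For the first inclusion, it suffices to show that every pair with $R_1,R_2>0$ lies in $\Clin(\Gamma P^\star)$. Pairs with a zero rate then follow by closure.

Consider first a balanced pair. By the intermediate value theorem, there is $\rho\in(0,1)$ with
\begin{equation}
x_1+x_2+2\rho\sqrt{x_1x_2}=(1-\rho^2)x .
\end{equation}
Let $s_i=x_i/(1-\rho^2)$. Then~\eqref{eq:Oz1} and~\eqref{eq:Oz2} hold with equality, and by~\eqref{eq:bal},
\begin{equation}
N_1s_1+N_2s_2=\frac{(\mu+2)\tau}{1-\rho^2},\qquad
P^\star=Nx+\tau=\frac{(\mu+1+2\rho-\rho^2)\tau}{1-\rho^2}.
\end{equation}
Hence $N_1s_1+N_2s_2\leq\Gamma P^\star$.

Now consider a general pair, labeled so that $d_1^2x_1\geq d_2^2x_2$. Choose $R_1'\in(0,R_1]$ such that $(R_1',R_2)$ is balanced. Let $(s_1',s_2',\rho')$ be the parameters just constructed for this pair. Let $P'\triangleq P_N^\star(0,R_1',R_2)$ and $v\triangleq2^{2(R_1-R_1')}\geq1$. Since $P^\star+N_1=2^{2R_1}(N2^{2R_2}+d_1^2)$, and likewise for $P'$, we have
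\begin{equation}
P^\star=vP'+(v-1)N_1 .
\end{equation}
Set $s_1=vs_1'+v-1$ and $s_2=vs_2'$, and define $\rho\in[0,\rho']$ by $\rho^2s_1=v\rho'^2s_1'$. In passing from the primed to the unprimed parameters, both $1+s_1(1-\rho^2)$ and $1+s_1+s_2+2\rho\sqrt{s_1s_2}$ are multiplied by $v$, and $s_2(1-\rho^2)$ does not decrease. So~\eqref{eq:Oz1} and~\eqref{eq:Oz2} hold for $(R_1,R_2)$, and
\begin{equation}
N_1s_1+N_2s_2\leq v\Gamma P'+(v-1)N_1\leq\Gamma P^\star .
\end{equation}

For the second inclusion, divide $s_1$ and $s_2$ in~\eqref{eq:Oz} by $\Gamma$, and use $\log(1+z/\Gamma)\geq\frac1\Gamma\log(1+z)$ for $z\geq0$.

\emph{Part 2.} Consider the balanced pair with $P^\star=P$. By~\eqref{eq:bal}, $P=(\mu+1)\tau+\tau^2/N$, so $\tau\to0$ as $P\to0$. By~\eqref{eq:Oz1} and~\eqref{eq:Oz3}, the pair can lie in $\Clin(\gamma P)$ only if $(\mu+2)\tau\leq\gamma P$. It can lie in $\gamma\cdot\Clin(P)$ only if
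\begin{equation}
P\geq\sum_{i=1}^2N_i\big((1+x_i)^{1/\gamma}-1\big)=\frac{(\mu+2)\tau}{\gamma}+O(\tau^2).
\end{equation}
For $\gamma<\Gamma$, both conditions fail when $\tau$ is small.

\emph{Part 3.} By~\eqref{eq:indep}, the following identity holds for either $i$:
\begin{equation}\label{eq:id}
N_1s_1+N_2s_2=N\big(s_1+s_2+2\rho\sqrt{s_1s_2}\big)+d_i^2s_i(1-\rho^2)+\frac{\big(N_j\sqrt{s_j}-\rho N_i\sqrt{s_i}\big)^2}{N_1+N_2}.
\end{equation}
Choose $i$ with $d_i^2x_i\geq d_j^2x_j$, so that $P=Nx+d_i^2x_i$. Condition~\eqref{eq:touch} cannot hold for the other index, because its left-hand side would be nonpositive.

By~\eqref{eq:id}, the parameters $(s_1,s_2,\rho)$ satisfy~\eqref{eq:Oz} if, and only if, $s_j(1-\rho^2)\geq x_j$ and
\begin{equation}\label{eq:three}
s_1+s_2+2\rho\sqrt{s_1s_2}=x,\qquad s_i(1-\rho^2)=x_i,\qquad N_j\sqrt{s_j}=\rho N_i\sqrt{s_i}.
\end{equation}
The difference of the first two equations is $(\rho\sqrt{s_i}+\sqrt{s_j})^2=x_j(1+x_i)$. So, with $y\triangleq x_j(1+x_i)/(N_1+N_2)^2$, the system~\eqref{eq:three} has the unique solution
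\begin{equation}
s_j=N_i^2y,\qquad s_i=x_i+N_j^2y,\qquad1-\rho^2=\frac{x_i}{x_i+N_j^2y}.
\end{equation}
The remaining condition $s_j(1-\rho^2)\geq x_j$ then reads $(N_i^2x_i-N_j^2x_j)\,y\geq x_ix_j$. This is~\eqref{eq:touch}.

\appendices
\section{Proofs of Auxiliary Results}

\subsection{Proof of Note~\ref{note:cap}}\label{app:cap}

If $\vect v=\vect0$, the event is empty. Otherwise the direction of $\mat O\vect v$ is uniform on the unit sphere. The event forces this direction to lie within the angle $\vartheta=\arcsin(\delta/\|\vect y\|)$ of $\vect y$. The corresponding cap is part of the boundary of its convex hull. That hull lies in the ball of radius $\sin\vartheta$ centered at $(\cos\vartheta)\vect y/\|\vect y\|$. Surface area is monotone under inclusion of convex bodies, so the cap covers at most a fraction $(\sin\vartheta)^{m-1}$ of the unit sphere.

\subsection{Proof of Note~\ref{note:def}}\label{app:def}

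Closedness follows by a diagonal choice of codes.

Consider randomized codes whose error probability $e_n$ tends to zero and whose power is at most $P+o(1)$. Fix $\epsilon>0$. For large $n$ the power is at most $(1+\epsilon)P$. By Markov's inequality, the conditional power given the randomness is then at most $(1+2\epsilon)P$ with probability at least $\epsilon/(1+2\epsilon)$. The conditional error probability is at most $\sqrt{e_n}$ with probability at least $1-\sqrt{e_n}$. For large $n$, some realization has both properties, and we fix it.

At blocklength $n$, use the resulting code of length $\lfloor n/(1+2\epsilon)\rfloor$ and stay silent for the remaining time. This meets~\eqref{eq:power} and divides the rates by $1+2\epsilon$. Now let $\epsilon\downarrow0$.

Finally, replace each message set by an independent, uniformly drawn subset of a prescribed smaller size. This preserves the expected power and the expected error probability, and the subsets can be fixed by the same argument. The last claim follows.

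\begin{thebibliography}{99}

\bibitem{BSW} S.~Belhadj Amor, Y.~Steinberg, and M.~Wigger, ``MIMO MAC-BC duality with linear-feedback coding schemes,'' arXiv:1404.2584, 2014.

\bibitem{Cover} T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, 1972.

\bibitem{Bergmans} P.~P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, 1974.

\bibitem{ElGamal} A.~El Gamal, ``The capacity of the physically degraded Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~4, 1981.

\bibitem{OL} L.~H. Ozarow and S.~K. Leung-Yan-Cheong, ``An achievable region and outer bound for the Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, 1984.

\bibitem{SK} J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, 1966.

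\bibitem{Kramer} G.~Kramer, ``Feedback strategies for white Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.

\bibitem{Elia} N.~Elia, ``When Bode meets Shannon: Control-oriented feedback communication schemes,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.

\bibitem{WVA} W.~Wu, S.~Vishwanath, and A.~Arapostathis, ``Gaussian interference networks with feedback: Duality, sum capacity and dynamic team problem,'' in \emph{Proc. Allerton Conf.}, 2005.

\bibitem{AMF} E.~Ardestanizadeh, P.~Minero, and M.~Franceschetti, ``LQG control approach to Gaussian broadcast channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~8, 2012.

\bibitem{GLSW} M.~Gastpar, A.~Lapidoth, Y.~Steinberg, and M.~Wigger, ``Coding schemes and asymptotic capacity for the Gaussian broadcast and interference channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, 2014.

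\bibitem{Ozarow} L.~H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, 1984.

\bibitem{SW} O.~Shayevitz and M.~Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{VP} R.~Venkataramanan and S.~S. Pradhan, ``An achievable rate region for the broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, 2013.

\bibitem{WW} Y.~Wu and M.~Wigger, ``Coding schemes with rate-limited feedback that improve over the nofeedback capacity for a large class of broadcast channels,'' arXiv:1401.6219, 2014.

\bibitem{Bhaskaran} S.~R. Bhaskaran, ``Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~11, 2008.

\bibitem{Ravi} A.~N. Ravi, S.~R.~B. Pillai, V.~Prabhakaran, and M.~Wigger, ``On the capacity enlargement of Gaussian broadcast channels with passive noisy feedback,'' arXiv:2009.08765, 2020.

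\bibitem{Deep} J.~Malayter, Y.~Zhou, N.~Devroye, C.-C. Wang, C.~Brinton, and D.~J. Love, ``Deep broadcast feedback codes,'' arXiv:2512.00608, 2025.

\bibitem{Dueck} G.~Dueck, ``Partial feedback for two-way and broadcast channels,'' \emph{Inf. Control}, vol.~46, 1980.

\bibitem{GT} L.~Georgiadis and L.~Tassiulas, ``Broadcast erasure channel with feedback---capacity and algorithms,'' in \emph{Proc. Workshop on Network Coding, Theory, and Applications}, 2009.

\bibitem{HS} B.~M. Hochwald and W.~Sweldens, ``Differential unitary space-time modulation,'' \emph{IEEE Trans. Commun.}, vol.~48, no.~12, 2000.

\bibitem{EK} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
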